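# Sound Super-Structures from Logarithmically Many Samples for Smoothed Bounded-Degree Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse super-structure speeds up structure learning, but the true network stays in the search space only if the super-structure is sound, that is, contains every true edge. Perrier, Imoto and Miyano (2008) argued that a sound super-structure should be much easier to learn than the skeleton, and left this problem open. We answer it for discrete networks on $n$ variables that have bounded degree, and whose table entries and edge strengths are bounded below by constants.

If the DAG is arbitrary and the tables are drawn independently with bounded densities, a polynomial-time algorithm using $O(\log n)$ samples returns, with high probability, a sound super-structure with $n^{1+o(1)}$ edges. In the same model, the skeleton of a binary network can require $\Omega(n^2)$ samples. With $N\ge\log^2 n$ samples our super-structure has degree $\exp(O(1+(\log n/\log N)^\theta))$, where $\theta<1$ depends on the constants. We prove a lower bound of the same form, whose exponent is arbitrarily close to 1 for suitable constants.

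Randomness of the tables cannot be replaced by faithfulness. For each $\gamma>0$, suitable constants and infinitely many $n$, a guarantee over all faithful tables requires $n^2/(\log n)^\gamma$ edges at every sample size. The upper bound rests on a two-sided area law for the mutual information across a cut.

**Keywords:** Bayesian networks, structure learning, super-structure, faithfulness, sample complexity

## 1. Introduction

Hybrid methods learn a Bayesian network in two phases. The first selects an undirected graph of candidate edges, and the second maximizes a score over the directed acyclic graphs (DAGs) that use only those edges. Perrier et al. (2008) named this undirected graph a super-structure and showed that optimal search becomes exponentially faster when its degree is bounded. The two possible errors of the first phase are not symmetric. An extra edge can be discarded later, whereas a missing edge excludes the true network from the search.

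Perrier et al. therefore proposed to learn a sound and sparse super-structure as a goal in itself, and expected this to be much easier than learning the skeleton. Their experiments showed the difficulty: relaxed independence tests (IT) became sound only at significance levels above 0.9. One obstacle is cancellation. A parent can act strongly on its child and still look independent of it, because other paths offset its effect. Exact cancellation has probability zero for random parameters, but a large network can contain many near-cancellations, and a single missed edge destroys soundness.

We prove that their expectation is right for randomly perturbed parameters and fails for adversarial ones. We consider discrete networks of bounded degree whose table entries and edge strengths are bounded below by constants. The strength of an edge is read from the table of its head, so this assumption places no restriction on cancellation.

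Suppose first that the tables are independent and have bounded densities. Then $O(\log n)$ samples and polynomial time give a sound super-structure of degree $n^{o(1)}$, and $n^\delta$ samples give one of bounded degree, for any fixed $\delta>0$ (Theorem 3). The skeleton itself can require $\Omega(n^2)$ samples when the variables are binary, so the gap between the two tasks is exponential. If weak edges are allowed, $O(\log^3 n)$ samples still capture every edge of constant strength.

The algorithm estimates the Markov network and joins the nodes that are close in it. Our main work is to show that the ends of a cancelled edge are close. We prove that the mutual information across any cut is proportional to the number of DAG edges crossing it. From this we deduce that hiding an edge at distance $\ell$ takes a connected cluster of $\Omega(\ell^{1+\kappa})$ near-cancellations, for a constant $\kappa>0$. Random tables produce only small clusters.

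We then show that the excess of edges is unavoidable. Using fault-tolerant circuits, we construct one distribution that is generated by many bounded-degree networks, whose strong edges together cover $n^2/(\log n)^\gamma$ pairs. For suitable constants, this rules out sparse sound super-structures for adversarial tables, even faithful ones (Theorem 4). For random tables it gives a lower bound of the same form as our upper bound (Theorem 5).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the area law and the algorithm. Section 5 proves the lower bounds, with one verification deferred to Appendix A. Section 6 discusses consequences and limitations.

## 2. Related Works

### 2.1 Searching Within a Super-Structure

MMHC (Tsamardinos et al., 2006) runs a greedy search inside an estimated skeleton. Perrier et al. (2008) and Kojima et al. (2010) developed exact constrained searches. Ordyniak and Szeider (2013) and Ganian and Korchemna (2021) studied which graph parameters make such searches tractable. These exact methods take the super-structure as an input.

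### 2.2 IT Approach and Faithfulness

Almost all tables on a given DAG are faithful (Meek, 1995). Faithfulness gives no guarantee that is uniform over the parameters, as three-node cancellations already show (Robins et al., 2003). High-dimensional guarantees for the PC algorithm therefore assume strong faithfulness (Kalisch and Bühlmann, 2007), which fails on a large part of the parameter space (Uhler et al., 2013). Zhang and Spirtes (2008) identified triangles as the source of undetectable failures, and Spirtes and Zhang (2014) obtained uniform consistency by limiting cancellation within triangles. Other efficient algorithms replace faithfulness with different conditions on the joint distribution (Barik and Honorio, 2018; Gao and Aragam, 2021).

### 2.3 Markov Networks as Super-Structures

Bounded-degree Markov networks can be learned efficiently (Abbeel et al., 2006; Bresler et al., 2013), and Loh and Bühlmann (2014) used the Markov network to restrict the search for a linear model. The work closest to ours is that of Ng et al. (2021). For Gaussian networks, they showed that the support of the inverse covariance matrix is sound exactly when no edge between two parents of a common child is cancelled. We allow such cancellations and recover the edges that they hide. We know of no earlier soundness guarantee with logarithmically many samples in this situation, nor of a superlinear lower bound on the size of a sound super-structure for bounded-degree networks with strong edges.

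Several of our tools are borrowed. The upper half of the area law is essentially the bound for Gibbs distributions of Wolf et al. (2008). The bounded-density model comes from smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2004), and the bound on cluster sizes follows the method of Beck (1991). The lower bounds combine the majority restoration of von Neumann (1956) with arc reversal (Shachter, 1986).

## 3. Definitions and Preliminaries

### 3.1 Notation and Model

Let $G$ be a DAG on a set $\mathbf V$ of $n\ge3$ nodes. Each node $v$ carries a variable $X_v$ with $q\ge 2$ values, a parent set $\mathbf{Pa}_v$ and a table $p_v$. The distribution of the network is
$$P(x)=\prod_{v\in\mathbf V}p_v(x_v\mid x_{\mathbf{Pa}_v}).$$
An undirected graph on $\mathbf V$ is a *sound super-structure* if it contains the skeleton of $G$. Logarithms are natural unless a base is shown.

Every node has at most $\Delta\ge2$ neighbors, counting both parents and children. The *family* of $v$ is $\mathbf F_v=\{v\}\cup\mathbf{Pa}_v$. Two nodes are *moral neighbors* if some family contains both. A node has at most $d=\Delta^2$ moral neighbors, and given these it is independent of all other nodes.

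**Definition 1.** *A network is* $\lambda$-positive *if all its table entries are at least $\lambda>0$. The* strength *$\sigma(e)$ of an edge $e=u\to v$ is the largest change in an entry of $p_v$ caused by changing only the value of $u$. A network is* $\tau$-strong *if all its edges have strength at least $\tau$.*

All networks below are $\lambda$-positive. Put $\mu=\lambda^{\Delta+1}$. We use two elementary facts.

- **(P1)** Any $j$ variables take any prescribed values with probability at least $\lambda^j$. This follows by generating the variables in topological order.
- **(P2)** Given all other variables, $X_v$ takes each value with probability at least $\mu$. This probability is a product of at most $\Delta+1$ table entries, divided by a normalizing sum that is at most 1.

**Definition 2.** *A* random network *consists of a fixed DAG and independent random tables that are almost surely $\lambda$-positive. The free entries of each table (the first $q-1$ in each row) have a joint density at most $\varphi$. The random network is $\tau$-strong if it is so almost surely.*

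Examples are tables chosen uniformly among the $\lambda$-positive and $\tau$-strong ones, and small independent perturbations of adversarial tables that stay in this set. The tables are drawn once, and the learner receives $N$ independent samples from $P$. Probabilities refer to both steps. The numbers $q,\Delta,\lambda,\tau,\varphi$ are constants known to the learner.

### 3.2 Estimating the Markov Network

For a configuration $x$ and distinct nodes $a,b$, let $x^a$, $x^b$ and $x^{ab}$ result from substituting a chosen new value at $a$, at $b$, and at both. The *interaction* of $a$ and $b$ is
$$J(a,b)=\max\left|\log P(x)-\log P(x^a)-\log P(x^b)+\log P(x^{ab})\right|,\tag{1}$$
where the maximum is over $x$ and the new values. A table $p_w$ contributes to (1) only if $a,b\in\mathbf F_w$. Hence $J(a,b)=0$ unless $a,b$ are moral neighbors, and always $J(a,b)\le J_{\max}:=2(\Delta+1)\log(1/\lambda)$.

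**Definition 3.** *An undirected graph $H$ is an* $\eta$-sketch *if it contains every pair with $J\ge\eta$ and joins only moral neighbors.*

A sketch has degree at most $d$, but it may miss strong edges of $G$. It can be learned by a variant of the test of Bresler et al. (2013). With $\hat P$ the empirical distribution, let $\mathrm{dep}(a,b\mid\mathbf A)$ be the largest value of $|\hat P(x_a\mid x_b,x_{\mathbf A})-\hat P(x_a\mid x'_b,x_{\mathbf A})|$. Undefined conditional frequencies are set to zero.

**Method 1.** Join $a$ and $b$ if, for either ordering of the pair,
$$\min_{\mathbf A}\ \max_{\mathbf A'}\ \mathrm{dep}(a,b\mid\mathbf A\cup\mathbf A')>\mu\eta/4,$$
where $\mathbf A,\mathbf A'$ range over the subsets of $\mathbf V\setminus\{a,b\}$ of size at most $d$.

**Lemma 1.** *There is a constant $C_1=C_1(q,\Delta,\lambda)$ such that, if $0<\eta\le1$ and $N\ge C_1\eta^{-2}\log n$, Method 1 returns an $\eta$-sketch with probability at least $1-1/n$. It takes time $O(Nn^{2d+2})$.*

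**Proof:** By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every marginal probability of at most $2d+2$ variables is estimated within $\lambda^{2d+1}\mu\eta/40$. By (P1), each value of dep is then within $\mu\eta/10$ of its value under $P$.

If $b$ is not a moral neighbor of $a$, let $\mathbf A$ be the set of moral neighbors of $a$. The true value of dep is zero for every $\mathbf A'$, so the pair is not joined.

If $J(a,b)\ge\eta$, then for any $\mathbf A$ let $\mathbf A'$ be the moral neighbors of $a$ other than $b$. The probabilities in dep are now those of $X_a$ given all other variables. By (1), changing $x_b$ changes the logarithm of one of them by at least $\eta/2$. By (P2) the probability itself changes by at least $\mu\eta/2$, so the pair is joined. ■

## 4. Learning a Sound Super-Structure

Sections 4.1 and 4.2 hold for arbitrary $\lambda$-positive tables. Randomness enters in Section 4.3.

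### 4.1 An Area Law

We need to examine part of a network in isolation. For $\mathbf W\subseteq\mathbf V$, let $P_{\mathbf W}$ be the network that keeps the tables of the nodes in $\mathbf W$ and makes every other node uniform and parentless. It is again $\lambda$-positive and has degree at most $\Delta$. Let $J_{\mathbf W}$ and $I_{\mathbf W}$ denote interaction and mutual information under $P_{\mathbf W}$. Comparing the tables that contribute to (1) gives
$$J_{\mathbf W}(a,b)=J(a,b)\quad\text{if $a,b\in\mathbf W$ have no common child outside }\mathbf W.\tag{2}$$

**Theorem 1.** *Consider a $\lambda$-positive network of degree at most $\Delta$, and put $K=\Delta/\mu^2$. Let $\mathbf W\subseteq\mathbf V$ be partitioned into $\mathbf L$ and $\mathbf R$, and let $\mathbf E(\mathbf L,\mathbf R)$ be the edges of $G$ between them, in either direction. Then*
$$\frac1K\sum_{e\in\mathbf E(\mathbf L,\mathbf R)}\sigma(e)^2\ \le\ I_{\mathbf W}(X_{\mathbf L};X_{\mathbf R}\mid X_{\mathbf V\setminus\mathbf W})\ \le\sum_{a\in\mathbf L,\ b\in\mathbf R}J_{\mathbf W}(a,b).$$

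**Proof:** Write $Y=X_{\mathbf V\setminus\mathbf W}$, and let $\Sigma$ be the sum on the right.

For the upper bound, fix $Y$ and let $Q$ be the conditional law of $(X_{\mathbf L},X_{\mathbf R})$. Change a configuration $x$ of $\mathbf L$ into $x'$, and a configuration $y$ of $\mathbf R$ into $y'$, one coordinate at a time. The mixed difference of $\log Q$ telescopes into one expression of the form (1) for each pair $a\in\mathbf L$, $b\in\mathbf R$. Thus
$$Q(x,y)Q(x',y')\le e^\Sigma\,Q(x,y')Q(x',y).$$
Summing over $x',y'$ gives $Q(x,y)\le e^\Sigma Q(x)Q(y)$, so the mutual information is at most $\Sigma$.

For the lower bound, generate $Y$ first and then the nodes of $\mathbf W$ in topological order. We follow the mutual information, given $Y$, between the generated parts $\mathbf L'$ and $\mathbf R'$ of the two sides. By the chain rule, generating $w\in\mathbf L$ increases it by
$$i_w=I_{\mathbf W}(X_w;X_{\mathbf R'}\mid X_{\mathbf L'},Y)\ge0.$$
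The case $w\in\mathbf R$ is symmetric.

Let $u\in\mathbf R$ be a parent of $w\in\mathbf L$. Let the strength $\sigma$ of $u\to w$ be attained at the value $x_w$, at two values $c,c'$ of $u$, and at a configuration $z$ of the other parents. Put $g=P_{\mathbf W}(x_w\mid X_{\mathbf L'},Y)$. Pinsker's inequality gives
$$i_w\ge2\,\mathbb E\big[(p_w(x_w\mid X_{\mathbf{Pa}_w})-g)^2\big].$$
The nodes generated before $w$ form a $\lambda$-positive network of degree at most $\Delta$. Condition on all of them except $u$, which fixes $g$. By (P1), the other parents equal $z$ with probability at least $\mu$. By (P2), each of $c,c'$ has conditional probability at least $\mu$. Since $(s-g)^2+(t-g)^2\ge(s-t)^2/2$ for all reals $s,t$, we obtain $i_w\ge\mu^2\sigma^2$.

A node has at most $\Delta$ parents. Hence $Ki_w$ is at least the sum of $\sigma(e)^2$ over the crossing edges entering $w$. Summing over $w$ completes the proof. ■

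The terms $i_w$ are nonnegative, so they cannot offset one another. A single edge can be cancelled, but a whole cut cannot. The next lemma expresses this in terms of a sketch $H$.

Let $\mathbf W^+$ consist of $\mathbf W$ and all common children of pairs $a,b\in\mathbf W$ with $J(a,b)<\eta$. Given $f:\mathbf V\to\mathbb Z$, let $\Lambda(\mathbf W)$ be the sum of $|f(a)-f(b)|$ over the edges of $G$ with both ends in $\mathbf W$. Define $\Lambda_H(\mathbf W)$ in the same way from the edges of $H$.

**Lemma 2.** *Let the network be $\tau$-strong, let $\eta\le\tau^2/(2K\Delta)$, and let $H$ be an $\eta$-sketch. With $K_1=2K\Delta J_{\max}/\tau^2$, every $f$ and $\mathbf W$ satisfy*
$$\Lambda(\mathbf W)\le K_1\big(\Lambda_H(\mathbf W)+\Lambda(\mathbf W^+)-\Lambda(\mathbf W)\big).$$

**Proof:** Apply Theorem 1 to $\mathbf L=\{a\in\mathbf W:f(a)\le j\}$ and sum over all integers $j$. This gives
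$$\tau^2\Lambda(\mathbf W)\le K\sum_{\{a,b\}\subseteq\mathbf W}J_{\mathbf W}(a,b)\,|f(a)-f(b)|.\tag{3}$$
If $a,b\in\mathbf F_w$, then $|f(a)-f(b)|\le|f(a)-f(w)|+|f(b)-f(w)|$. We can therefore charge the pair to one or two edges entering $w$, and each edge is charged by at most $\Delta$ pairs. The pairs with $J_{\mathbf W}>0$ fall into three classes.

- Pairs with $J\ge\eta$ are edges of $H$. They contribute at most $J_{\max}\Lambda_H(\mathbf W)$ to the sum in (3).
- Pairs with $J<\eta$ and no common child outside $\mathbf W$ have $J_{\mathbf W}<\eta$, by (2). Each lies in the family of a node of $\mathbf W$, so they contribute at most $\eta\Delta\Lambda(\mathbf W)$.
- Each remaining pair has a common child in $\mathbf W^+\setminus\mathbf W$. These pairs contribute at most $J_{\max}\Delta(\Lambda(\mathbf W^+)-\Lambda(\mathbf W))$.

Since $K\eta\Delta\le\tau^2/2$, the second contribution can be absorbed into the left side of (3). ■

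Write $\mathrm{cut}_G(\mathbf L)$ for the number of edges of $G$ with exactly one end in $\mathbf L$.

**Corollary 1.** *For every $\lambda$-positive, $\tau$-strong network of degree at most $\Delta$, faithful or not, $O(\log n)$ samples give with probability at least $1-1/n$ a graph $H$ such that*
$$K_1^{-1}\,\mathrm{cut}_G(\mathbf L)\le\mathrm{cut}_H(\mathbf L)\le\Delta\,\mathrm{cut}_G(\mathbf L)\qquad\text{for all }\mathbf L\subseteq\mathbf V.$$

**Proof:** Use Lemma 1 with $\eta=\tau^2/(2K\Delta)$. The first inequality is Lemma 2 with $\mathbf W=\mathbf V$ and $f$ the indicator of $\mathbf L$. The second follows by charging the edges of $H$ as above. ■

### 4.2 The Distance Spanned by a Missed Edge

Let $\Gamma$ be the graph on $\mathbf V$ in which two nodes are adjacent when their families intersect.

**Definition 4.** *A node $w$ is* degenerate *if $\mathbf F_w$ contains a pair with $J<\eta$. Take a connected component of the subgraph of $\Gamma$ induced by the degenerate nodes. The union of the families of its nodes is called a* cluster.

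If the family of a degenerate node meets a cluster $\mathbf U$, it is contained in $\mathbf U$. Therefore
$$\mathbf W\subseteq\mathbf U\quad\text{implies}\quad\mathbf W^+\subseteq\mathbf U.\tag{4}$$
If an $\eta$-sketch misses an edge $u\to v$, then $J(u,v)<\eta$ and $v$ is degenerate. Both ends of the edge then lie in one cluster.

**Theorem 2.** *Consider a $\lambda$-positive network of degree at most $\Delta$. Let an $\eta$-sketch $H$ miss the edge $e=u\to v$, and let the cluster $\mathbf U$ containing its ends have $s$ nodes.*

*(i) If the network is $\tau$-strong and $\eta\le\tau^2/(2K\Delta)$, then $\mathrm{dist}_H(u,v)\le4K_2s^\theta$, where*
$$K_2=dK_1,\qquad\kappa=\frac{\log(1+1/(2K_2))}{\log(\Delta+1)},\qquad\theta=\frac1{1+\kappa}<1.$$

*(ii) Whatever the strengths of the other edges, if $\sigma(e)^2>Kd\eta s$ then $\mathrm{dist}_H(u,v)<s$.*

**Proof:** (i) Let $\ell$ be any positive integer at most $\mathrm{dist}_H(u,v)$, a distance that we do not yet know to be finite. Put $f(a)=\min(\mathrm{dist}_H(u,a),\ell)$. This function changes by at most 1 along an edge of $H$, so $\Lambda_H(\mathbf W)\le d|\mathbf W|$. Lemma 2 gives
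$$\Lambda(\mathbf W)\le K_2\big(|\mathbf W|+\Lambda(\mathbf W^+)-\Lambda(\mathbf W)\big).\tag{5}$$
By (4) we have $\mathbf U^+=\mathbf U$, and hence $\Lambda(\mathbf U)\le K_2s$.

Now set $\mathbf W_0=\{u,v\}$ and $\mathbf W_{j+1}=\mathbf W_j^+$. These sets increase and stay within $\mathbf U$. They satisfy $|\mathbf W_j|\le2(\Delta+1)^j$ and $\Lambda(\mathbf W_j)\ge\Lambda(\mathbf W_0)=\ell$. As long as $4K_2(\Delta+1)^j\le\ell$, we have $K_2|\mathbf W_j|\le\Lambda(\mathbf W_j)/2$, and (5) yields
$$\Lambda(\mathbf W_{j+1})\ge\Big(1+\frac1{2K_2}\Big)\Lambda(\mathbf W_j)=(\Delta+1)^\kappa\Lambda(\mathbf W_j).$$
For the least $j\ge0$ with $4K_2(\Delta+1)^j>\ell$, it follows that
$$K_2s\ge\Lambda(\mathbf U)\ge\Lambda(\mathbf W_j)\ge\ell(\Delta+1)^{\kappa j}\ge\ell\Big(\frac\ell{4K_2}\Big)^\kappa.$$
Thus $(\ell/(4K_2))^{1+\kappa}\le s$ for every such $\ell$, which proves (i).

(ii) Let $\mathbf L$ be the set of nodes reachable from $u$ by paths of $H$ inside $\mathbf U$, and let $\mathbf R=\mathbf U\setminus\mathbf L$. Every pair between $\mathbf L$ and $\mathbf R$ has $J<\eta$. By (4) and (2) it also has $J_{\mathbf U}<\eta$, and at most $ds$ of these pairs have $J_{\mathbf U}\ne0$. If $v\in\mathbf R$, Theorem 1 gives $\sigma(e)^2\le Kd\eta s$, contrary to the hypothesis. So $v\in\mathbf L$. ■

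### 4.3 Counting Connected Subsets of Degenerate Nodes

**Lemma 3.** *There are constants $\eta_0\in(0,1/e]$ and $C_2$, depending only on $\Delta$ and $\varphi$, with the following property. For a random network and $\eta\le\eta_0$, with probability at least $1-1/n$ every cluster has at most $C_2\log n/\log(1/\eta)$ nodes.*

**Proof:** Fix all tables except $p_w$, and fix a pair $a,b\in\mathbf F_w$ with $a\ne w$. In (1), let $x$ be the configuration of all ones and let both new values be 2. Consider the expression inside the absolute value as a function of $t=p_w(1\mid1,\dots,1)$, with the other free entries fixed.

If $b=w$ and $q=2$, this function is $\log(t/(1-t))$ plus a constant. Otherwise it is $\log t$ plus a constant. In both cases its derivative is at least 1, so it lies in $(-\eta,\eta)$ on an interval of length at most $2\eta$. The other free entries range within a unit cube, and a family contains at most $\Delta^2$ pairs. Given the other tables, $w$ is therefore degenerate with probability at most $p=2\Delta^2\varphi\eta$.

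The degree of $\Gamma$ is less than $\beta=(\Delta+1)^2$. A connected subset of $k$ nodes can be traversed by a walk of length $2(k-1)$, so there are at most $n\beta^{2k}$ such subsets. Each contains an independent set $\mathbf I$ of $\Gamma$ with at least $k/\beta$ nodes.

Whether $w$ is degenerate depends only on the tables of $w$ and of its neighbors in $\Gamma$. Given the tables outside $\mathbf I$, the nodes of $\mathbf I$ are thus degenerate independently. If $\eta_0$ is small enough, the probability that some connected subset of size $k$ is entirely degenerate is at most
$$n\big(\beta^2p^{1/\beta}\big)^k\le n\,\eta^{k/(2\beta)}.$$
For $k=\lceil4\beta\log n/\log(1/\eta)\rceil$ this is at most $1/n$. Outside this event, each cluster is a union of at most $k-1$ families, and we may take $C_2=4\beta(\Delta+1)$. ■

### 4.4 The Algorithm

**Algorithm 1** (parameters $\eta$ and $\ell\ge1$).

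(a) Compute $H$ by Method 1.

(b) Return the graph $S$ that joins any two nodes at distance at most $\ell$ in $H$.

The running time is $O(Nn^{2d+2})$. When $H$ is a sketch, $S$ has degree at most $d^{\ell+1}$.

**Theorem 3.** *Fix $q,\Delta,\lambda,\varphi$, and consider a random network on any DAG of degree at most $\Delta$. For suitable $\eta$ and $\ell$, each of the following holds with probability at least $1-2/n$.*

*(i) Suppose the network is $\tau$-strong and $N\ge C\log n$. Then Algorithm 1 returns a sound super-structure of maximum degree at most*
$$C\exp(C\rho^\theta),\qquad\text{where }\ \rho=\frac{\log n}{\log(N/\log n)}.$$
*Here $C$ and $\theta<1$ depend only on $q,\Delta,\lambda,\varphi,\tau$.*

*(ii) Make no assumption on edge strengths, and suppose $0<\sigma\le1$ and $N\ge C\sigma^{-4}\log^3n$. Then Algorithm 1 returns a graph of maximum degree at most $n^{C/\log\log n}$ that contains every edge of strength at least $\sigma$. Here $C$ depends only on $q,\Delta,\lambda,\varphi$.*

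**Proof:** (i) Take $\eta=(C_1\log n/N)^{1/2}$. If $C$ is large, then $\eta\le\min(\eta_0,\tau^2/(2K\Delta))$ and $\log(1/\eta)\ge\frac14\log(N/\log n)$. By Lemmas 1 and 3, with probability at least $1-2/n$, $H$ is an $\eta$-sketch and every cluster has at most $4C_2\rho$ nodes. By Theorem 2(i), $S$ is then sound for $\ell=\lceil4K_2(4C_2\rho)^\theta\rceil$.

(ii) Take $\eta=\min(\eta_0,1/(2KdC_2))\,\sigma^2/\log n$ and $\ell=\lceil C_2\log n/\log(1/\eta)\rceil$. Lemmas 1 and 3 apply if $C$ is large. Since $\log(1/\eta)\ge1$, every cluster size $s$ satisfies $Kd\eta s\le\sigma^2/2$, and Theorem 2(ii) shows that $S$ contains the required edges. The degree bound follows from $\log(1/\eta)\ge\log\log n$. ■

In part (i), $N=O(\log n)$ samples give degree $\exp(O((\log n)^\theta))=n^{o(1)}$. With $N=n^\delta$ for a fixed $\delta>0$, the quantity $\rho$ is bounded, and so is the degree.

## 5. Lower Bounds

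In this section the variables take values in $\{0,1\}$. The bounds apply to all algorithms, including randomized ones with unlimited running time.

### 5.1 One Distribution with Many Networks

Fix an integer $r\ge6$, and put
$$\varepsilon=\frac1{2000r^3},\qquad\lambda=\frac{\varepsilon^5}2,\qquad\tau=\frac{\varepsilon^{10}}6.$$
We build DAGs $B_h$, each with one input and $m_h$ outputs. They consist of *copy* nodes, which have one parent, and *majority* nodes, which have three.

- In $B_0$, the input has two copy children, and these are the outputs.
- A *cascade* starts as one instance of $B_h$. In each of $r-1$ further rounds, every current output becomes the input of a fresh instance of $B_h$. The cascade ends with $m_h^r$ outputs.
- In $B_{h+1}$, the input has three copy children, each of which is the input of its own cascade. For each output position, a majority node takes the three corresponding cascade outputs as parents. These majority nodes are the outputs of $B_{h+1}$.

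Thus $m_h=2^{r^h}$. A cascade contains at most $2m_h^{r-1}$ instances of $B_h$. By induction, $B_h$ has at most $8^hm_h$ nodes besides its input, because $3+6\cdot8^hm_h^r+m_h^r\le8^{h+1}m_{h+1}$.

Let $G_0$ consist of two instances of $B_h$ with a common input $z$. It has $n_h\le3\cdot8^hm_h$ nodes. Call tables on $G_0$ *plain* if they satisfy two conditions:

- $P(X_z=1)\in[1/3,2/3]$.
- In each parent configuration, every other node disagrees with its parent, or with the majority of its parents, with probability in $[\varepsilon,2\varepsilon]$.

Let $\mathcal E$ be the set of $m_h^2$ pairs formed by one output of each instance. None of these pairs is adjacent in $G_0$.

**Lemma 4.** *For each $e\in\mathcal E$ there are a set $\mathbf Z_e$ of at most $4(3r)^h$ nodes and a DAG $G_e$ of degree at most 24 with the following properties.*

1. *The pair $e$ is adjacent in $G_e$.*
2. *Each node in $\mathbf Z_e$ has at most four parents. Every other node has the same parents as in $G_0$.*
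3. *The distribution given by any plain tables also factorizes over $G_e$. The tables of this factorization are $2\lambda$-positive and $2\tau$-strong, and are unchanged outside $\mathbf Z_e$.*

The idea is that majority nodes keep the two outputs strongly correlated, however far apart they are. Their ancestors form a series-parallel graph. We can therefore generate the two outputs first and fill in their ancestors afterwards, with only a few parents each. Appendix A gives the proof.

### 5.2 Adversarial Tables

**Theorem 4.** *For every $\gamma>0$ there are $\lambda,\tau>0$ and infinitely many $n$ such that the following holds for every $N$. Suppose an algorithm using $N$ samples is sound with probability at least $2/3$ on every faithful, $\lambda$-positive, $\tau$-strong binary network with $n$ nodes and degree at most 24. Then on one of these networks it returns at least $n^2/(\log n)^\gamma$ edges in expectation.*

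**Proof:** Choose $r$ with $2\log8/\log r<\gamma$, and let $n=n_h$. On any fixed DAG, the unfaithful tables have Lebesgue measure zero (Meek, 1995). We may therefore choose plain tables whose distribution $P$ is faithful to $G_0$.

Let $e\in\mathcal E$. By Lemma 4 and the same result of Meek, $P$ is a limit of faithful, $\lambda$-positive, $\tau$-strong networks on $G_e$. On each of them the algorithm includes $e$ with probability at least $2/3$. For fixed $N$, this probability is continuous in the distribution, so it is at least $2/3$ under $P$ as well.

The expected number of edges under $P$ is thus at least $\frac23m_h^2$. Finally, $m_h\ge n/(3\cdot8^h)$ and $8^h=(\log_2m_h)^{\log8/\log r}\le(\log_2n)^{\log8/\log r}$. This gives the claim for large $h$. ■

Theorem 4 concerns guarantees that are uniform over the tables. It does not contradict the consistency of IT methods on each fixed faithful network.

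### 5.3 Random Tables

For a random network, the *data law* is the distribution of the $N$ samples after averaging over the tables.

**Lemma 5.** *Let $M_0$ and $M_e$, for $e$ in a nonempty set $\mathcal E$ of pairs, be random networks on the same $\nu$ nodes. Suppose that $e$ is adjacent in $M_e$ but not in $M_0$, and that the data laws satisfy $Q_e\ge\pi Q_0$ pointwise, with $0<\pi<1$. Put $k=\lfloor n/\nu\rfloor$, and fix an algorithm and one of two events:*

- *its output is sound and has at most $k|\mathcal E|/6$ edges;*
- *its output is the skeleton.*

*On some disjoint union of $k$ of these networks and $n-k\nu$ isolated nodes, the event has probability at most $2e^{-\pi k/18}$.*

**Proof:** Choose the $k$ blocks independently. Each is $M_0$ with probability $1/2$, and otherwise is $M_e$ for a uniform $e$. It suffices to bound the probability averaged over this choice.

Write $Q_e=\pi Q_0+(1-\pi)Q_e'$. Call a block *masked* if it is some $M_e$ and its data are drawn from the component $Q_0$. Call it *quiet* if it is masked or is $M_0$. By Hoeffding's inequality, at least $k/3$ blocks are quiet, except with probability $e^{-k/18}$.

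Condition on such a set of quiet blocks, on all data, and on the coins of the algorithm. The output is now fixed. All quiet blocks have data law $Q_0$, so each is still masked independently with probability $\pi/(1+\pi)\in[\pi/2,1/2]$, and its pair $e$ is still uniform.

Let $o_i$ be the fraction of $\mathcal E$ that the output omits in quiet block $i$. If the output has at most $k|\mathcal E|/6$ edges, then $\sum_io_i\ge k/3-k/6$. It is then sound with probability at most $\prod_i(1-\pi o_i/2)\le e^{-\pi k/12}$.

To equal the skeleton, the output must identify exactly which quiet blocks are masked. This has probability at most $(1-\pi/2)^{k/3}\le e^{-\pi k/6}$. ■

**Theorem 5.** *For every $\theta'\in(0,1)$ there are $\lambda,\tau,\varphi,c>0$ such that the following holds for all large $n$ and all $2\le N\le n^c$. For every algorithm there is a $\tau$-strong binary random network of degree at most 24 on which, with probability at least $1-1/n$, the output is unsound or has more than*
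$$c\,n\exp\!\Big(c\Big(\frac{\log n}{\log N}\Big)^{\theta'}\Big)\ \text{ edges.}$$

**Proof:** Choose $r\ge6$ with $r\ge(3r)^{\theta'}$. Let $M_0$ be $G_0$ with uniformly random plain tables. Let $M_e$ be $G_e$, with its tables outside $\mathbf Z_e$ distributed as in $M_0$, and each table in $\mathbf Z_e$ uniform among the $\lambda$-positive, $\tau$-strong ones. These sets of tables have positive volume by Lemma 4, and depend only on the number of parents. All densities therefore lie between 1 and a constant $\varphi$ independent of $h$. Isolated nodes receive the same table distribution as $z$.

Fix plain tables with distribution $P$, and consider the tables that represent $P$ on $G_e$. Put $\xi=\tau/(2N)$. With probability at least $\xi^{16|\mathbf Z_e|}$, the random tables of $M_e$ on $\mathbf Z_e$ are entrywise within $\xi$ of these. Indeed, each table has at most 16 free entries, and all tables this close are $\lambda$-positive and $\tau$-strong.

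On this event, each entry is at least $1-1/(2N)$ times the corresponding entry for $P$. With the same tables outside $\mathbf Z_e$, every data set then has likelihood at least $(1-1/(2N))^{N|\mathbf Z_e|}\ge2^{-|\mathbf Z_e|}$ times its likelihood under $P$. Averaging over the plain tables gives
$$Q_e\ge(\xi^{16}/2)^{|\mathbf Z_e|}Q_0\ge\pi Q_0,\qquad\pi=N^{-C_3(3r)^h},\tag{6}$$
for a constant $C_3\ge5$ depending only on $r$.

Let $h\ge0$ be the largest integer with $C_3(3r)^h\log N\le\frac13\log n$. It exists when $N\le n^{1/(3C_3)}$. Then $\pi\ge n^{-1/3}$, and $\log n_h\le3(3r)^h\le\frac13\log n$. Hence $k=\lfloor n/n_h\rfloor$ satisfies $\pi k\ge n^{1/3}/2$, and the probability in Lemma 5 is below $1/n$ for large $n$.

Since $r^h\ge6h$, the number of edges in that lemma is
$$\frac{km_h^2}6\ge\frac{n\,m_h}{36\cdot8^h}\ge\frac n{36}\,2^{r^h/2}.$$
By the maximality of $h$, we have $r^h\ge(3r)^{h\theta'}\ge(\log n/(9rC_3\log N))^{\theta'}$. The theorem follows for small enough $c$. ■

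For these constants, a sound super-structure with $O(n)$ edges requires $n^{\Omega(1)}$ samples. By Theorem 3, any fixed positive power of $n$ suffices.

### 5.4 Comparison with Skeleton Recovery

Three simpler bounds complete the picture. Part (a) quantifies the familiar three-node cancellation (Robins et al., 2003; Uhler et al., 2013), and is included only for comparison. Parts (b) and (c) show that Theorem 3 needs logarithmically many samples and a bound on the out-degree.

**Proposition 1.** *There are $\lambda,\tau,\varphi,c>0$ such that each statement below holds, for every algorithm, on some $\tau$-strong binary random network of the stated kind. Fix $\gamma\in(0,1)$.*

*(a) Degree at most 2: the skeleton is returned with probability at most $2\exp(-cn/\sqrt N)$.*

*(b) Degree at most 1: if $N\le(\gamma/7)\log n$, a sound graph with at most $n^{2-\gamma}$ edges is returned with probability $o(1)$.*

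*(c) In-degree at most 2 and unbounded out-degree: the conclusion of (b) holds whenever $N=n^{o(1)}$.*

**Proof:** (a) Parametrize the positive distributions on three nodes $u,v,w$ by
$$P_{\omega,t}(x_u,x_v,x_w)=\big(p_u(x_u)p_v(x_v)+(-1)^{x_u+x_v}t\big)\,p_w(x_w\mid x_u,x_v),$$
where $\omega\in\mathbb R^6$ lists the free entries of the collider $u\to w\leftarrow v$. Let $\omega^*$ have $u,v$ uniform and $p_w(1\mid x_u,x_v)=(1+x_u+x_v)/4$.

Factor $P_{\omega^*,0}$ over the triangle $u\to w$, $u\to v$, $w\to v$. The probability of $x_w=1$ is $3/8$ or $5/8$. The probability of $x_v=1$ is $2/5,\ 2/3,\ 1/3,\ 3/5$ for $(x_u,x_w)=(0,0),(0,1),(1,0),(1,1)$ respectively. Both factorizations lie in the interior of the set of $1/5$-positive, $1/20$-strong tables.

Let $M_0$ be the collider with $\omega$ uniform in a small box $\Omega$ around $\omega^*$, on which $p_u(x_u)p_v(x_v)\ge1/5$. Let $M_e$, with $e=\{u,v\}$, be the triangle with uniform $1/5$-positive, $1/20$-strong tables. The two parametrizations are related by a diffeomorphism. For small $\Omega$ and small $t_0\le1/10$, the density of $M_e$ in the coordinates $(\omega,t)$ is therefore bounded below on $\Omega\times[-t_0,t_0]$.

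For $|t|\le t_0/\sqrt N$, the likelihood $L$ of any data set satisfies
$$L(\omega,t)L(\omega,-t)\ge(1-25t^2)^NL(\omega,0)^2\ge\tfrac34L(\omega,0)^2.$$
Hence $L(\omega,t)+L(\omega,-t)\ge L(\omega,0)$. Integrating gives $Q_e\ge c'N^{-1/2}Q_0$ for a constant $c'>0$, and Lemma 5 applies with $\nu=3$.

(b) Let $\nu=\lfloor n^{1-\gamma/2}\rfloor$. Let $M_0$ have no edges, and for each pair $e$ let $M_e$ have the single edge $e$. Use uniform $1/5$-positive, $1/20$-strong tables. The two networks differ only in the table of the head of $e$, so $Q_e\ge5^{-N}Q_0\ge n^{-\gamma/4}Q_0$. In Lemma 5, $\pi k\to\infty$ and $k|\mathcal E|=\Omega(n^{2-\gamma/2})$.

(c) With the same $\nu$, let $M_0$ be a root $z$ with $\nu-1$ copy children and uniform plain tables. For any pair $e$ of children, obtain $M_e$ by changing the three nodes $e\cup\{z\}$ as in the case $h=0$ of Lemma 4. We may assume $N\ge2$. The proof of (6) gives $\pi=N^{-C_3}=n^{-o(1)}$, and we conclude as in (b).

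Taking the smallest $\lambda,\tau$ and the largest $\varphi$ of the three constructions gives common constants. ■

The proof of (a) also shows why relaxing the tests is ineffective. Suppose a method discards a pair whenever a level-$\alpha$ test of marginal independence accepts on those two variables. Under $Q_0$ the test accepts for $\{u,v\}$ with probability at least $1-\alpha$. Under $Q_e$ it therefore accepts with probability at least $c'(1-\alpha)/\sqrt N$. On $\lfloor n/3\rfloor$ disjoint triangles, soundness with constant probability forces $1-\alpha=O(\sqrt N/n)$.

## 6. Discussion and Conclusion

Table 1 collects the results for positive, strong networks of bounded degree.

| Tables | Goal | Upper bound | Lower bound |
|---|---|---|---|
| Random | Skeleton | not studied here | $\Omega(n^2)$ samples |
| Random | Sound, $n^{1+o(1)}$ edges | $O(\log n)$ samples | $\Omega(\log n)$ samples |
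| Random | Sound, $O(n)$ edges | $n^\delta$ samples, any $\delta>0$ | $n^{\Omega(1)}$ samples |
| Adversarial | Sound, any fixed $N$ | $\binom n2$ edges | $n^2/(\log n)^\gamma$ edges, infinitely many $n$ |
| Adversarial | All cuts within a constant factor | $O(\log n)$ samples | not studied here |

Table 1: Summary. The lower bounds are for binary variables and suitable constants.

For random tables, soundness is exponentially cheaper in samples than exact recovery, which confirms the expectation of Perrier et al. (2008). After $O(\log n)$ samples, a search limited to $\Delta$ parents needs only $n^{1+o(1)}$ local scores. With high probability its optimum scores at least as well as the true DAG, although it need not equal it. After $n^\delta$ samples the super-structure has bounded degree, so their bound for constrained optimal search applies without prior structural knowledge.

These results are asymptotic. The constants in Theorem 3 are large, and we make no claim about practical sample sizes. The exponents in Theorems 3 and 5 both approach 1 as the constants vary, but we have not determined the optimal exponent for given constants. At $N=\Theta(\log n)$, the two bounds also differ by a factor $\log\log n$ inside the power. It remains open whether Theorem 3(ii) holds when table entries may approach zero.

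## Appendix A.

**Proof of Lemma 4.** We use the name of a node for its value as well. Put $\delta=4r\varepsilon$.

*Wires.* An output $b$ of $B_h$, together with its ancestors in $B_h$, forms a *wire* of level $h$ from the input $a$ to $b$. A wire of level 0 is an edge. A wire of level $h+1$ consists of three internally disjoint branches
$$a\to c_0\Rightarrow c_1\Rightarrow\dots\Rightarrow c_r\to b,$$
where each $\Rightarrow$ is a wire of level $h$. The number $s_h$ of interior nodes satisfies $s_0=0$ and $s_{h+1}=3(r+1)+3rs_h$. Hence $s_h+2\le2(3r)^h$.

In every wire, $b\ne a$ with probability at most $3\varepsilon$, given either value of $a$. This is clear at level 0. At the next level, the branches are independent given $a$, and each has $c_r\ne a$ with probability at most $2\varepsilon+3r\varepsilon\le\delta$. So $b\neq a$ with probability at most $2\varepsilon+3\delta^2\le3\varepsilon$.

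*The graph $G_e$.* For $e=\{v,v'\}$, let $\mathbf Z_e$ consist of $v$, $v'$ and their ancestors. It induces two wires starting at $z$, and has $2s_h+3\le4(3r)^h$ nodes. Since it is closed under taking parents, its marginal law is the product of its own tables.

We generate $\mathbf Z_e$ in a new order. First come $v$ with no parent, $v'$ with parent $v$, and $z$ with parents $v,v'$. Whenever the two ends $a,b$ of a wire of positive level have been generated, we fill it in as follows.

1. Let $y_1,y_2,y_3$ be the nodes $c_r$ of its three branches. Generate $y_i$ with parents $a,b,y_1,\dots,y_{i-1}$.
2. In each branch, generate $c_0,c_{r-1},c_1,c_{r-2},\dots$, alternating between the two ends. The parents of each are the nearest generated nodes on its left and right in the sequence $a,c_0,\dots,c_r$.
3. Fill in the wires between consecutive nodes $c_j$ recursively.

The nodes outside $\mathbf Z_e$ come last, with their original parents and tables.

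Within $\mathbf Z_e$, every table that involves the interior of a wire involves only nodes of that wire. Given its ends, the interior is therefore independent of the rest of $\mathbf Z_e$. The same holds for the part of a branch between $a$ and $c_r$, and the sequence $a,c_0,\dots,c_r$ is a Markov chain. Thus each node is independent of the previously generated nodes given its new parents. The distribution factorizes over $G_e$.

A node of $\mathbf Z_e$ acquires at most six neighbors at the level where it is generated. It is an end of at most two wires, each of which adds at most six more. It has at most six children outside $\mathbf Z_e$. Its degree is therefore at most 24, and the degrees of the other nodes are unchanged.

*Positivity.* Each new table entry is a conditional probability involving at most five variables. By (P1) for the plain tables, it is at least $\varepsilon^5=2\lambda$. The unchanged tables have entries at least $\varepsilon$ and strengths at least $1-4\varepsilon$.

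*Strength.* It suffices to show that each new parent, for some values of the other parents, changes the odds of its child by a factor at least $4/3$. Indeed, if $p/(1-p)\ge\frac43\,p'/(1-p')$, then
$$p-p'=p(1-p')-p'(1-p)\ge\tfrac13p'(1-p)\ge\varepsilon^{10}/3=2\tau.$$

For $v\to v'$, each agreeing configuration has probability at least $1/4$, and each disagreeing one at most $6\varepsilon$. The factor is at least $(24\varepsilon)^{-2}$.

A node $c$ from step 2, with left parent $c^-$ and right parent $c^+$, has conditional law proportional to $P(c\mid c^-)P(c^+\mid c)$. Both channels err with probability at most $\delta\le1/4$, so each parent changes the odds by a factor at least 9. The same applies to $z$, whose conditional law is proportional to $P(z)P(v\mid z)P(v'\mid z)$.

It remains to treat $y_i$, whose conditional law is proportional to $P(y_i\mid a)\,P(b\mid a,y_1,\dots,y_i)$. Put
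$$g=P(b=1\mid a=0,y_1,\dots,y_i).$$
We always have $g\ge\varepsilon$. If two of $y_1,\dots,y_i$ equal 1, then $g\ge1/2$. If at most one does, then $g\le2\varepsilon+2\delta\le3\delta$.

- **Parent $y_j$.** Set $a=0$ and $b=1$, and set any other earlier $y$ to 0. Indexing $g$ by the values of $(y_j,y_i)$, the factor is
$$\frac{g_{11}g_{00}}{g_{10}g_{01}}\ge\frac{\varepsilon}{18\delta^2}=\frac1{288r^2\varepsilon}>\frac43.$$

- **Parent $a$.** Set $b=1$ and all earlier $y$'s to 0. When $a=0$, the odds of $y_i=1$ are at most $2\delta\cdot3\delta/\varepsilon=96r^2\varepsilon$. When $a=1$, they are at least $\varepsilon/(2\delta)=1/(8r)$. The factor is at least $1/(768r^3\varepsilon)>4/3$.

- **Parent $b$.** Set $a=0$, and let $g_1,g_0$ be the values of $g$ for $y_i=1,0$. The factor is $g_1(1-g_0)/(g_0(1-g_1))$, so it suffices that $g_1/g_0\ge4/3$. For $i\ge2$, set exactly one earlier $y$ to 1, which gives $g_1/g_0\ge1/(6\delta)$. For $i=1$, we have $g_0\le2\varepsilon+\delta^2\le2.1\varepsilon$. The nodes $y_2,y_3$ independently equal 1 with probability at least $\varepsilon$, so $g_1\ge\varepsilon+(2\varepsilon-\varepsilon^2)(1-3\varepsilon)\ge2.9\varepsilon$. Again $g_1/g_0>4/3$. ■
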